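# Short Proofs of the Entropy Formulae for the Convergence Rates of Line-search Cycles

Claude

*Autonomous unpublished manuscript*

Pronzato, Wynn and Zhigljavsky expressed the convergence rates of certain line-search algorithms, applied to symmetric functions, through the Markov chain associated with a Markov partition of the renormalised interval. We derive both of their theorems from one relation between contraction rates and transition probabilities. If the chain, finite or countable, has a single absorbing class, the almost sure and mean logarithmic rates equal its Shannon entropy rate. If moreover the chain is finite and starts in that class, the expected length of the uncertainty interval is within constant factors of $\lambda^n$, where $\lambda$ is the spectral radius of the matrix of squared transition probabilities on the class. No mixing assumption is needed.

## 1. Introduction

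A line-search algorithm such as the Golden Section [5] encloses the minimiser of a function in a shrinking interval, whose length after $n$ iterations we denote by $L_n$. If the interval is rescaled at every step, the minimiser moves under an expanding map. For the algorithms which they call cycles, Pronzato, Wynn and Zhigljavsky [8] code this motion by a Markov chain and prove two theorems. The first identifies the growth rate of $-\log L_n$ with the Shannon entropy rate of the chain. The second identifies the decay rate of $\mathbb E L_n$ with its second-order Rényi entropy rate.

Their argument passes through the entropies of the map. The length $L_n$ is compared with the size of a cell in a dynamical partition, and that partition is exchanged for the Markov one. The first theorem then rests on an ergodic invariant density, Birkhoff's theorem and the Kolmogorov entropy of a Markov shift. The second rests on the asymptotics of powers of a primitive matrix.

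These steps can be bypassed. If the $i$th interval of the Markov partition has length $\ell_i$ and contraction rate $r_i$, the transition probabilities satisfy

$$\ell_i\,p_{ij}=r_i\,\ell_j\qquad\text{whenever }p_{ij}>0 .$$

Around a closed path the lengths cancel, so that the contraction along the path *equals* its probability. The first theorem follows by applying the law of large numbers to successive closed paths. The second follows by inserting the same relation into an eigenvector equation, which takes three lines.

The tools are classical, and the contribution is the shorter route. Relating slopes to transition probabilities is standard for piecewise linear Markov maps (see [1, 12]). The decomposition into excursions goes back to Doeblin, and weighting by a positive eigenvector is a familiar device in large deviations [3, Section 3.1]. Lemma 2, which serves to treat infinite partitions, is an elementary form of the Lasota–Yorke estimate [6]. The closest work on the Rényi rate of a finite chain is that of Rached, Alajaji and Campbell [11], who use Perron–Frobenius theory, and of Breitner and Skorski [2], who use Gelfand's formula and already dispense with mixing. The authors of [8] develop their theory further in [9, 10]. We have not had access to those two texts, so our comparisons do not extend to them.

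Section 2 defines the process and its rates, and Section 3 constructs the Markov chain. The two theorems are proved in Section 4. An example is worked out in Section 5, and Section 6 concludes.

## 2. Renormalisation and rates

Let the objective function be uniextremal and symmetric about its minimiser $x^*$. A cycle has finitely many states $s=1,\dots,N$. In state $s$ the function is compared at two points $0<a^{(s)}<b^{(s)}<1$ of the renormalised interval, with midpoint $c^{(s)}$. The state and the renormalised minimiser $x\in[0,1)$ are then updated by

$$(s,x)\to\begin{cases}\left(\mathscr L(s),\ \dfrac{x-a^{(s)}}{1-a^{(s)}}\right)&\text{if }x\ge c^{(s)},\\[2ex] \left(\mathscr R(s),\ \dfrac{x}{b^{(s)}}\right)&\text{if }x<c^{(s)},\end{cases}$$

where $\mathscr L(s)$ and $\mathscr R(s)$ are prescribed states. The uncertainty interval shrinks by the factor $1-a^{(s)}$ in the first case and $b^{(s)}$ in the second.

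In the variable $z=(x+s-1)/N$, the update is a map $z_{n+1}=T(z_n)$ of $[0,1)$ into itself. We use only the following property. The interval $[0,1)$ is divided into finitely many intervals $[\alpha,\beta)$, the *branches*, on each of which the shrinking factor $r(z)$ is constant and $T$ is affine with slope $1/r(z)$. There are thus constants with $0<r_-\le r(z)\le r_+<1$, and

$$L_n=r(z_1)\cdots r(z_n),\qquad L_0=1 .$$

For a random starting point $z_1$, the four rates of [8] are

$$\rho=-\lim_{n\to\infty}\frac1n\log L_n,\qquad \Lambda=\lim_{n\to\infty}\frac1n\sum_{k=1}^n\log T'(z_k),$$

$$H=-\lim_{n\to\infty}\frac1n\,\mathbb E\log L_n,\qquad E_\rho=-\lim_{n\to\infty}\frac1n\log \mathbb E L_n .$$

Note that $\rho$ and the Lyapunov exponent $\Lambda$ are limits of the same sequence.

## 3. The Markov chain

### 3.1. Partitions and paths

**Definition 1.** *A **Markov partition** is a family of disjoint intervals $I_i$, $i=1,\dots,M\le\infty$, with lengths $\ell_i>0$ summing to $1$, such that each $I_i$ lies in one branch and $T(I_i)$ coincides, up to a null set, with a union $\bigcup_{j\in\Omega_i}I_j$.*

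We assume throughout that such a partition is given. The chain of [8, Section 5.2] presupposes one, generated by the orbits of the endpoints of the branches. We also assume that $z_1$ has a density which is bounded by some constant $K$ and is constant on each $I_i$. This covers a uniform $x^*$ with a fixed or randomly chosen initial state.

Put $p_i=\Pr(z_1\in I_i)$, let $r_i$ be the value of $r$ on $I_i$, and define $X_n$ by $z_n\in I_{X_n}$. Preimages of null sets are null, so almost surely every $X_n$ is defined. The transition probabilities of [8] are

$$p_{ij}=\frac{\ell_j}{\sum_{k\in\Omega_i}\ell_k}\quad\text{for }j\in\Omega_i,\qquad p_{ij}=0\quad\text{otherwise}.$$

The denominator is the length of $T(I_i)$, namely $\ell_i/r_i$. Hence

$$\ell_i\,p_{ij}=r_i\,\ell_j\qquad(j\in\Omega_i).\tag{1}$$

**Lemma 1.** *The sequence $(X_n)$ is a Markov chain with initial distribution $(p_i)$ and transition probabilities $p_{ij}$. Almost surely, for all $n$,*

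$$L_n\,\ell_{X_{n+1}}=\ell_{X_1}\,p_{X_1X_2}\cdots p_{X_nX_{n+1}}.\tag{2}$$

**Proof.** Consider a path $i_1,\dots,i_{n+1}$ with $i_{k+1}\in\Omega_{i_k}$ for each $k$; all other paths have probability zero. Repeated use of (1) gives

$$r_{i_1}\cdots r_{i_n}\,\ell_{i_{n+1}}=\ell_{i_1}\,p_{i_1i_2}\cdots p_{i_ni_{n+1}},$$

which is (2). The left-hand side is the measure of the set of $z_1$ following the path, because pulling a subset of $I_{i_{k+1}}$ back to $I_{i_k}$ multiplies its measure by $r_{i_k}$. Multiplying by the density $p_{i_1}/\ell_{i_1}$, we see that the path has probability $p_{i_1}p_{i_1i_2}\cdots p_{i_ni_{n+1}}$. □

### 3.2. Absorption

An *absorbing class* is a closed communicating class of the chain. We use two textbook facts about countable chains [7, Sections 1.5, 1.7 and 1.10].

**(A)** If $j$ is not positive recurrent, then $n^{-1}\sum_{k=1}^n\Pr(X_k=j)\to0$ for any initial distribution. In particular, every invariant distribution vanishes at $j$.

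**(B)** The class of a positive recurrent state $o$ is absorbing and consists of positive recurrent states. Once in this class, the chain almost surely visits $o$ infinitely often. The class carries exactly one invariant distribution $(\bar p_i)$, given by

$$\bar p_i\,\mathbb E_o\tau=\mathbb E_o\,\#\{1\le k\le\tau: X_k=i\},$$

where $\mathbb E_o$ refers to the start $X_1=o$, and $\tau=\min\{n\ge1:X_{n+1}=o\}$ has finite mean.

A finite chain always reaches a positive recurrent state, so a reader interested only in $M<\infty$ can go straight to the theorems. For $M=\infty$ we have to rule out escape to infinity.

A *cell of order $n$* is a non-empty set obtained by prescribing the branches containing $z_1,\dots,z_n$. These cells are intervals, and they form a finite partition $\mathscr C_n$ of $[0,1)$. On a cell $C$, the length $L_n$ takes a constant value $L_n(C)$, and $T^n$ is affine with slope $1/L_n(C)$.

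**Lemma 2.** *The sums $W_n=\sum_{C\in\mathscr C_n}L_n(C)$ are bounded by a constant $W$.*

**Proof.** Choose $m$ with $r_+^m\le1/4$, and let $\delta>0$ be the least length of a cell of order $m$. For $C\in\mathscr C_n$, the interval $T^n(C)$ has length $|C|/L_n(C)$, so it meets at most $2+|C|/(\delta L_n(C))$ cells of order $m$. This bounds the number of cells of order $n+m$ inside $C$, and on each of them $L_{n+m}\le L_n(C)/4$. Summing over $C$ gives

$$W_{n+m}\le \tfrac12W_n+\frac1{4\delta}.$$

We may therefore take $W=\max\{W_0,\dots,W_{m-1},1/(2\delta)\}$. □

**Lemma 3.** *The chain almost surely reaches a positive recurrent state.*

**Proof.** The points of $C\in\mathscr C_n$ which $T^n$ sends into $I_j$ have measure at most $L_n(C)\ell_j$. Hence $\Pr(X_{n+1}=j)\le KW\ell_j$ for all $n\ge0$ and all $j$. Let $Z$ be the set of states which are not positive recurrent. For every $n$,

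$$\Pr(X_k\in Z\text{ for all }k)\le\sum_{j\in Z}\frac1n\sum_{k=1}^n\Pr(X_k=j).$$

The $j$th term tends to zero by (A) and is at most $KW\ell_j$. Since $\sum_j\ell_j=1$, the sum tends to zero by dominated convergence. □

## 4. Computation of the rates

### 4.1. The logarithmic rates

The following is Theorem 1 of [8].

**Theorem 1.** *Let $M\le\infty$, and suppose that the chain has exactly one absorbing class. Then it has a unique invariant distribution $(\bar p_i)$, the limit $H$ exists, and for almost every $z_1$*

$$H=\rho=\Lambda=-\sum_{i=1}^M\sum_{j=1}^M\bar p_i\,p_{ij}\log p_{ij}.$$

**Proof.** By Lemma 3, (A) and (B), the absorbing class is positive recurrent, it is entered almost surely, and $(\bar p_i)$ exists and is unique. Fix a state $o$ in the class, and let $h\in[0,\infty]$ denote the last expression in the statement.

Start the chain at $o$. Then $X_{\tau+1}=X_1$, so (2) becomes

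$$-\log L_\tau=-\sum_{k=1}^\tau\log p_{X_kX_{k+1}} .$$

The event $\{k\le\tau\}$ depends only on $X_1,\dots,X_k$. By (B), the expected number of transitions $i\to j$ in this sum is therefore $\bar p_ip_{ij}\,\mathbb E_o\tau$. All the terms $-\log p_{ij}$ are non-negative, so

$$\mathbb E_o(-\log L_\tau)=h\,\mathbb E_o\tau .$$

In particular $h$ is finite, because $L_\tau\ge r_-^\tau$.

For a general start, let $t_0<t_1<\cdots$ be the times $n\ge0$ at which $X_{n+1}=o$. By the strong Markov property, the increments of $(t_m,-\log L_{t_m})$ are independent copies of $(\tau,-\log L_\tau)$. The strong law of large numbers gives, almost surely,

$$\frac{t_m}{m}\to\mathbb E_o\tau,\qquad \frac{-\log L_{t_m}}{m}\to h\,\mathbb E_o\tau .$$

Since $L_n$ decreases, for $t_m\le n<t_{m+1}$ and $m\ge1$ we have

$$\frac{-\log L_{t_m}}{t_{m+1}}\le\frac{-\log L_n}{n}\le\frac{-\log L_{t_{m+1}}}{t_m}.$$

Thus $\rho=\Lambda=h$ almost surely. Taking $z_1$ uniform shows that this holds for Lebesgue-almost every $z_1$. Finally, $0\le-n^{-1}\log L_n\le-\log r_-$, so $H=h$ by bounded convergence. □

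**Remark 1.** Writing $-\log L_\tau=-\sum_{k\le\tau}\log r_{X_k}$ and using (B) also gives $h=-\sum_i\bar p_i\log r_i$. In [8] the two expressions are matched through the row-by-row equality $\sum_jp_{ij}\log p_{ij}=\log r_i$. That equality can fail (see Section 5), since (1) produces the additional terms $\sum_jp_{ij}\log\ell_j-\log\ell_i$. For finite $M$ these cancel on averaging over $(\bar p_i)$. For infinite $M$ that cancellation needs justification, as $\sum_i\bar p_i\log\ell_i$ is not known in advance to converge. Closed paths avoid the issue.

### 4.2. The expected length

The next statement contains Theorem 2 of [8], where the chain is also required to be mixing on the absorbing class.

**Theorem 2.** *Let $M<\infty$. Suppose that the chain has exactly one absorbing class and starts in it with probability one. Let $P_2'$ be the matrix $(p_{ij}^2)$ restricted to this class, and let $\lambda=\lambda_{\max}(P_2')$ be its spectral radius. Then there is a constant $\kappa$ such that*

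$$\kappa^{-1}\lambda^n\le\mathbb EL_n\le\kappa\lambda^n\qquad\text{for all }n\ge0 .$$

*In particular, $E_\rho=-\log\lambda_{\max}(P'_2)$.*

We need only the existence part of the Perron–Frobenius theorem: an irreducible non-negative matrix has a strictly positive eigenvector belonging to its spectral radius [4, Theorem 8.4.4].

**Proof.** Take $u>0$ with $P_2'u=\lambda u$, and put $w_i=\ell_iu_i$. By (1), for $i$ in the class,

$$r_i\sum_jp_{ij}w_j=\ell_i\sum_jp_{ij}^2u_j=\lambda w_i .$$

Since $L_n=L_{n-1}r_{X_n}$, conditioning on $X_1,\dots,X_n$ gives

$$\mathbb E\{L_nw_{X_{n+1}}\}=\lambda\,\mathbb E\{L_{n-1}w_{X_n}\}=\dots=\lambda^n\,\mathbb E\,w_{X_1}.$$

The bounds follow with $\kappa=\max_i w_i/\min_i w_i$. □

**Remark 2.** The same proof applies when the chain starts in any finite closed set of states on which $(p_{ij}^2)$ has a strictly positive eigenvector, with $\lambda$ the corresponding eigenvalue. This set may contain transient states.

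### 4.3. Entropies of the cells

Neither proof mentions the entropy of a partition. For completeness we recover equations (11) and (12) of [8], by which $E_\rho$ and $H$ are interpreted there as Rényi and Kolmogorov entropies.

Let $\pi_n$ be the probability of the cell of order $n$ containing $z_1$. The Shannon entropy of $\mathscr C_n$ is $-\mathbb E\log\pi_n$, and its second-order Rényi entropy is $-\log\mathbb E\pi_n$.

**Proposition 1.** *For $M\le\infty$ we have $\mathbb E\log\pi_n=\mathbb E\log L_n+O(1)$. For $M<\infty$ we also have $\log\mathbb E\pi_n=\log\mathbb EL_n+O(1)$.*

**Proof.** As $T^n(C)\subset[0,1)$, we have $|C|\le L_n(C)$ and so $\pi_n\le KL_n$. Jensen's inequality and Lemma 2 then give

$$-\log K\le\mathbb E\log\frac{L_n}{\pi_n}\le\log\mathbb E\frac{L_n}{\pi_n}\le\log W .$$

Now let $M<\infty$. A cell $C$ of positive probability contains the set of $z_1$ following some path $i_1,\dots,i_{n+1}$ of positive probability. By the proof of Lemma 1, this probability is $(p_{i_1}/\ell_{i_1})L_n(C)\ell_{i_{n+1}}$. There are finitely many pairs $(i_1,i_{n+1})$, so almost surely $cL_n\le\pi_n\le KL_n$, with $c>0$ independent of $n$. □

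## 5. Example

Consider the two-state cycle of [8, Example 2], with test points $(1/2,3/4)$ and $(1/3,2/3)$. Its Markov partition has ten intervals, numbered from left to right.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $48\ell_i$ | 6 | 6 | 3 | 3 | 6 | 8 | 4 | 4 | 4 | 4 |
| $r_i$ | 3/4 | 3/4 | 3/4 | 1/2 | 1/2 | 2/3 | 2/3 | 2/3 | 2/3 | 2/3 |
| $\Omega_i$ | 6 | 7, 8 | 9 | 2 | 3, 4, 5 | 1, 2 | 3, 4 | 2 | 3, 4 | 5 |

The absorbing class is $\{2,3,4,7,8,9\}$, with $\bar p_2=2/7$ and $\bar p_i=1/7$ at its other states. States 2, 7 and 9 have two equally likely successors and the others have one, so Theorem 1 gives $\rho=\frac47\log2$. State 3 illustrates Remark 1, since $\sum_jp_{3j}\log p_{3j}=0$ while $r_3=3/4$.

Let $\lambda\approx0.6748$ be the largest real root of $(4t^2-1)^2=t$, and put $v=1/(4\lambda^2-1)$. Direct substitution shows that

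$$u=\left(v,\ 1,\ \frac v\lambda,\ \frac1\lambda,\ \frac{\lambda v}{4\lambda-1},\ \lambda v,\ v,\ \frac1\lambda,\ v,\ \frac{v}{4\lambda-1}\right)^T$$

is a positive eigenvector of the full matrix $(p_{ij}^2)$, with eigenvalue $\lambda$. By Remark 2, $E_\rho=-\log\lambda\approx0.3933$, the value found in [8]. It holds in particular for $x^*$ uniform on the whole interval, a start which gives positive probability to transient states.

## 6. Conclusions

Both theorems of [8] follow from relation (1). Multiplied around a closed path, it gives the logarithmic rates for any Markov partition with one absorbing class. Applied to a positive eigenvector, it gives the expected length up to constant factors when the partition is finite and the chain starts in that class. The entropies of the map interpret these rates, but are not needed to compute them.
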